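# LOWER BOUNDS FOR FORWARD-BACKWARD SPLITTING WITH VARIABLE AND ASYMMETRIC IMPLEMENTATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an inclusion with strong monotonicity constant $\mu$ and residual Lipschitz constant $\kappa$, Chen and Rockafellar showed that forward-backward splitting with a constant scalar step contracts at the rate $\bar\theta=(1+\mu^2/\kappa^2)^{-1/2}$. We identify two settings in which, as the dimension $n$ grows, this rate remains optimal even when the step is replaced by variable matrices that need be neither symmetric nor definite. In the first, the matrices are arbitrary but prescribed independently of the problem, and the bound concerns the asymptotic convergence factor. In the second, they may be tuned to the problem with full knowledge of it, though not to the iterates, but they or their inverses must be applicable in $o(n^2/\log n)$ operations. The bound then holds over any fixed number of iterations, and the order $n^2/\log n$ is sharp. Both results come from a determinant inequality for randomly rotated matrices. The inequality also shows that, on any bounded open spectral region bounded away from the origin, prescribed real matrices achieve no better dimension-free factor than prescribed real step sizes.

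**Key words.** Forward-backward splitting, lower bounds, variable metrics, asymmetric implementations, preconditioning, random matrices

**AMS subject classifications.** 47H05, 65K15, 65F08, 90C60, 60B20

## 1. INTRODUCTION.

This paper asks how much can be gained in forward-backward splitting by a good choice of implementation matrices. The problem is to find $\bar x\in\mathbb R^n$ with $0\in T_1(\bar x)+T_2(\bar x)$. The method, which goes back to Lions and Mercier [1], is taken in the form studied by Chen and Rockafellar [2]:

$$x_k=(H_k+\lambda_kT_2)^{-1}(H_k-\lambda_kT_1)(x_{k-1}).\tag{1.1}$$

Here $\lambda_k$ is a step size and $H_k$ is an implementation matrix.

Suppose that $T_2-\mu_2I$ is maximal monotone and that the residual $T_1-\mu_1I$ is monotone and Lipschitz continuous with constant $\kappa>0$, where $\mu_1,\mu_2\ge0$ and $\mu=\mu_1+\mu_2>0$. By [2, Thm. 2.4], the choice $H_k=I$ with a suitable constant step size gives the contraction rate

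$$\bar\theta=\frac1{\sqrt{1+(\mu/\kappa)^2}}.\tag{1.2}$$

When $\kappa/\mu$ is large, this means on the order of $(\kappa/\mu)^2$ iterations per digit. Variable matrices are treated in [2, §5] and asymmetric ones in [2, §6]. For these devices see also Pang and Chan [3], Tseng [4], Combettes and Vũ [5], and Latafat and Patrinos [6]. The extragradient method needs only on the order of $\kappa/\mu$ iterations per digit [7], so one may hope to reach that order within (1.1) through the freedom in $H_k$.

Our lower bounds use only affine problems. Let

$$\mathcal M_n=\{\mu I+A\mid A\in\mathbb R^{n\times n},\ \|A\|\le\kappa,\ \langle x,Ax\rangle\ge0\text{ for all }x\}.\tag{1.3}$$

For $M=\mu I+A\in\mathcal M_n$, the mappings $T_1(x)=(\mu_1I+A)x+q$ and $T_2(x)=\mu_2x$ satisfy the assumptions above. Whenever $H_k+\lambda_k\mu_2I$ is nonsingular, (1.1) becomes

$$x_k=x_{k-1}-P_k(Mx_{k-1}+q),\qquad P_k=\lambda_k(H_k+\lambda_k\mu_2I)^{-1}.\tag{1.4}$$

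We allow the *step matrices* $P_k$ to be any real matrices, even singular ones. The error satisfies

$$x_N-\bar x=S_{[N]}(x_0-\bar x),\qquad S_{[N]}=(I-P_NM)\cdots(I-P_1M),\tag{1.5}$$

and we call $\limsup_N\|S_{[N]}\|^{1/N}$ the *convergence factor*.

For scalar steps the optimality of (1.2) is a familiar observation, because $|1-p(\mu+i\kappa)|\ge\bar\theta$ for every real $p$. On narrower classes, however, variable steps are known to help a great deal. They accelerate gradient iterations, as shown by Young [8] and by Altschuler and Parrilo [9]. For saddle point problems, alternation between the two blocks of variables improves on the order $(\kappa/\mu)^2$; see Zhang et al. [10] and Lee, Cho and Yun [11]. Shugart and Altschuler [12] reach the order $\kappa/\mu$ for such problems with prescribed diagonal matrices having entries of both signs. In particular, the planar rotation that defeats scalar steps does not defeat matrix steps.

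The lower bounds known to us leave the general case open. The obstructions proved in [12] concern one step size per block, under conditions such as equality or nonnegativity. Arjevani, Shalev-Shwartz and Shamir [13] treat stationary methods for quadratic minimization with scalar or diagonal inversion matrices. Bounds for all Krylov methods [14], or for all methods using matrix-vector products [15], cannot exceed the order $\kappa/\mu$ on $\mathcal M_n$, since those models include the extragradient method. Nor do they restrict matrices computed from the entries of $M$.

In Section 2 we construct a random matrix $M$ on which no fixed $P$ contracts volume appreciably faster than the best real scalar does. In Section 3 we deduce that, in large dimension, (1.2) is optimal among all prescribed sequences of matrices. The acceleration in [12] therefore has no dimension-free counterpart for general monotone problems, whatever prescribed matrices are tried.

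Section 4 lets the matrices depend on $M$. Some restriction is then needed, since $P=M^{-1}$ solves the problem at once. We impose the one suggested by the aim of decomposition in [2]: the implementation must be cheap. A single problem turns out to resist all cheap implementations simultaneously, over a horizon that grows with $n$. Section 5 shows that restrictions on cost, dimension and horizon are necessary.

Several ideas are borrowed. Doubling a matrix to study its determinant is Girko's hermitization [16]. That a random compression of a resolvent is nearly scalar is a standard mechanism in free probability; compare [17]. Regularization by a small Gaussian matrix is due to Śniady [18]. The counting in Section 4 rests on Warren's theorem [19], and the matching construction in Section 5 uses Lupanov's tabulation method [20].

We do not treat matrices that respond to the iterates, as in quasi-Newton methods, or nonlinear implementation mappings. Our hard matrices are dense, and the required dimension, although polynomial in $\kappa/\mu$, has not been optimized.

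## 2. A DETERMINANT INEQUALITY.

We write $\|\cdot\|_F$ for the Frobenius norm, $\sigma_1\ge\dots\ge\sigma_n$ for singular values, and $a_+=\max\{a,0\}$.

**Basic Assumptions (B).** *The matrix $B\in\mathbb R^{d\times d}$ is normal and has no real eigenvalue, so that*

$$\rho=\rho(B)=\min_{p\in\mathbb R}|\det(I-pB)|^{1/d}\in(0,1].\tag{2.1}$$

*Constants $\gamma>0$ and $\delta\in(0,1)$ are given, and*

$$\eta=\gamma\delta/11,\qquad b=1+(\|B\|+5\gamma)/\eta.$$

*The dimension $n$ is a multiple of $d$ such that*

$$\delta n\ge9db^4(1+\log n).\tag{2.2}$$

*With $B_n=\operatorname{diag}(B,\dots,B)$, the random matrix $M$ is*

$$M=QB_nQ^\top+\gamma X,\tag{2.3}$$

*where $Q$ is Haar distributed on $SO(n)$, and $X$ is independent of $Q$ and has independent $N(0,1/n)$ entries. The event $\{\|X\|\le3\}$ is denoted by $\mathcal E$.*

Note that $b\ge55/\delta$ and $n\ge18b^4/\delta$. We will use three known facts.

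- **(F1)** $\mathbb P(\mathcal E)\ge1-e^{-n/2}$; see [21].
- **(F2)** If $f$ is $\ell$-Lipschitz in the Frobenius norm, then each of $f(X)$ and $f(Q)$ falls below its mean by $t$ or more with probability at most $\exp(-(n-2)t^2/(24\ell^2))$; see [21] and [22, Thm. 5.17].
- **(F3)** For every fixed real matrix $Y$, every $t>0$ and $1\le j\le n$,
$$\mathbb P\{\sigma_{n-j+1}(Y-\gamma X)\le t\}\le\big(\sqrt{2e}\,nt/(j\gamma)\big)^{j^2}.$$
This is [23, Thm. 1.4G], which extends a theorem of Szarek [24].

We work first with the regularized logarithm of the determinant,

$$L(Y)=\tfrac12\log\det(Y^\top Y+\eta^2I)\ \ge\ \log|\det Y|.$$

Its gradient $Y(Y^\top Y+\eta^2I)^{-1}$ has operator norm at most $1/(2\eta)$. Hence $L$ is Lipschitz with constant $\sqrt n/(2\eta)$ in the Frobenius norm.

**Proposition 2.1** (effect of a random rotation)**.** *Under (B), every $Y\in\mathbb R^{n\times n}$ satisfies*

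$$\mathbb E\,L(Y-QB_nQ^\top)\ge L(Y)+n\log\rho-2db^4(1+\log n).$$

*Proof.* We subtract the copies of $B$ one at a time. For a square matrix $Y$ put

$$Y^\sharp=\begin{pmatrix}0&Y\\-Y^\top&0\end{pmatrix}.$$

Then $L(Y)=\frac12\log\det(\eta I+Y^\sharp)$. The inverse

$$R=(\eta I+Y^\sharp)^{-1}=\begin{pmatrix}\eta(YY^\top+\eta^2I)^{-1}&-Y(Y^\top Y+\eta^2I)^{-1}\\(Y^\top Y+\eta^2I)^{-1}Y^\top&\eta(Y^\top Y+\eta^2I)^{-1}\end{pmatrix}\tag{2.4}$$

satisfies $\langle v,Rv\rangle=\eta\|Rv\|^2$, and in particular $\|R\|\le1/\eta$. Let $U$ be an $n\times d$ matrix with orthonormal columns, and set $W=\operatorname{diag}(U,U)^\top R\operatorname{diag}(U,U)$. Sylvester's determinant identity gives

$$L(Y-UBU^\top)-L(Y)=\phi(W),\qquad\phi(W)=\tfrac12\log\det(I_{2d}-WB^\sharp).\tag{2.5}$$

Both $W$ and $0$ belong to the closed convex set

$$\mathcal W=\{W\mid\langle v,Wv\rangle\ge\eta\|Wv\|^2\text{ for all }v\}.$$

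We claim that

$$\|(I-WB^\sharp)^{-1}\|\le b\quad\text{for all }W\in\mathcal W.\tag{2.6}$$

Given $u$, let $v=B^\sharp u$ and $w=u-Wv$. Since $B^\sharp$ is antisymmetric,

$$\eta\|Wv\|^2\le\langle v,Wv\rangle=-\langle v,w\rangle=\langle u,B^\sharp w\rangle=\langle Wv,B^\sharp w\rangle.$$

Thus $\|Wv\|\le\|B\|\|w\|/\eta$ and $\|u\|\le b\|w\|$, which proves (2.6). Consequently the determinant in (2.5) is positive throughout $\mathcal W$, and $\phi\ge-d\log b$ there. The second derivative of $\phi$ in a direction $D$ is $-\frac12\operatorname{tr}[((I-WB^\sharp)^{-1}DB^\sharp)^2]$. On $\mathcal W$ its absolute value is at most $\frac12b^2\|B\|^2\|D\|_F^2$.

Now let $U$ be a uniformly distributed orthonormal frame in a fixed subspace of dimension $jd$, where $j\ge2$. By (2.4) and invariance, the mean of $W$ has the form

$$\overline W=\begin{pmatrix}\alpha I&-pI\\pI&\beta I\end{pmatrix}\in\mathcal W,\qquad\alpha,\beta\ge0,\quad p\in\mathbb R.$$

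The blocks of $I-\overline WB^\sharp$ commute because $B$ is normal. Therefore

$$\det(I-\overline WB^\sharp)=\det\big((I-pB)^\top(I-pB)+\alpha\beta B^\top B\big)\ge\det(I-pB)^2\ge\rho^{2d}.\tag{2.7}$$

Each entry of $W$ is $\langle u,Fu\rangle$ or $\langle u,Fu'\rangle$, where $u,u'$ is a uniform orthonormal pair in dimension $jd$ and $\|F\|\le1/\eta$. The variances of these two expressions are at most $2\|F\|^2/(jd+2)$ and $\|F\|^2/(jd-1)$ respectively. Summing over the $4d^2$ entries gives $\mathbb E\|W-\overline W\|_F^2\le8d/(j\eta^2)$. Taylor's formula at $\overline W$, whose linear term has mean zero, now yields

$$\mathbb E\,\phi(W)\ge d\log\rho-2db^4/j.\tag{2.8}$$

For $j=1$ this inequality holds for any distribution of $U$, since $\phi\ge-d\log b$ and $\rho\le1$.

Finally, split $Q$ into blocks $U_1,\dots,U_{n/d}$ of $d$ columns, so that $QB_nQ^\top=\sum_iU_iBU_i^\top$. Conditionally on its predecessors, each block except the last is a uniform frame in their orthogonal complement. Apply (2.8) conditionally, with the preceding terms already subtracted from $Y$, and sum over $j=n/d,\dots,1$. □

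The reduction from matrices to scalars takes place in (2.7). Whatever $Y$ may be, the next block of $B$ meets it, up to a small error, as a single real step size $p$ together with a term that can only increase the determinant.

**Proposition 2.2** (lower tail)**.** *Under (B), every $G\in\mathbb R^{n\times n}$ satisfies*

$$\mathbb P\{L(G-M)<L(G)+n(\log\rho-\delta)\}\le2e^{-n^2/b^4}.$$

*Proof.* With $\Sigma=(Y^\top Y+\eta^2I)^{-1}$, we have

$$\partial^2L/\partial Y_{ij}^2=\Sigma_{jj}-(Y\Sigma)_{ij}^2-(Y\Sigma Y^\top)_{ii}\Sigma_{jj}.$$

The Laplacian of $L$ is therefore $\eta^2(\operatorname{tr}\Sigma)^2-\|Y\Sigma\|_F^2\ge-n/(4\eta^2)$. Integrating the heat equation up to variance $\gamma^2/n$ gives

$$\mathbb E\,L(G-\gamma X)\ge L(G)-\gamma^2/(8\eta^2)\ge L(G)-b^2.$$

By (2.2), this loss and the one in Proposition 2.1 total at most $\delta n/3$.

The functions $X\mapsto L(G-\gamma X)$ and $Q\mapsto L(Y-QB_nQ^\top)$ are both Lipschitz with constant $b\sqrt n$. Apply (F2) with $t=\delta n/3$ to the first, and then, conditionally on $X$, to the second with $Y=G-\gamma X$. Each exceptional probability is at most $\exp(-\delta^2n^2/(432b^2))\le e^{-n^2/b^4}$. □

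Next we remove the regularization. Fix $G$, let $Y=G-M$, and put

$$s_j=\sigma_{n-j+1}(Y),\qquad t_j=\gamma j/(7n).$$

Since $\sqrt{2e}/7<1/e$, fact (F3), applied conditionally on $Q$, gives

$$\mathbb P\{s_j\le e^{-u}t_j\}\le e^{-(1+u)j^2}\quad\text{for }u\ge0.\tag{2.9}$$

Let $\widetilde Y$ be obtained from a singular value decomposition of $Y$ by replacing each $s_j$ with $\max\{s_j,t_j\}$. Then $\|\widetilde Y-Y\|\le\gamma$. From $\int_0^\infty\log(1+a^2/t^2)\,dt=\pi a$ and $7\pi/2<11$ we get

$$\log|\det\widetilde Y|\ge L(Y)-\tfrac12\sum_j\log(1+\eta^2/t_j^2)\ge L(Y)-\delta n.\tag{2.10}$$

**Theorem 2.3** (volume under one step)**.** *Under (B), every $P\in\mathbb R^{n\times n}$ satisfies*

$$\mathbb E\Big[\big(n(\log\rho-2\delta)-\log|\det(I-PM)|\big)_+\mathbf 1_{\mathcal E}\Big]\le2.\tag{2.11}$$

*Proof.* By Fatou's lemma it suffices to treat nonsingular $P$. Take $G=P^{-1}$, so that $\det(I-PM)=\det Y/\det G$. By (2.10),

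$$\log|\det(I-PM)|\ge L(Y)-L(G)-\delta n-\sum_j\big(\log(t_j/s_j)\big)_+.$$

By (2.9), the last sum has expectation at most $\sum_je^{-j^2}/j^2<1$. On $\mathcal E$, the Lipschitz property of $L$ gives $L(Y)-L(G)\ge-bn$. Proposition 2.2 therefore bounds the remaining contribution to (2.11) by $2bne^{-n^2/b^4}\le2n^2e^{-18n}<1$. □

## 3. PRESCRIBED IMPLEMENTATIONS.

A sequence of step matrices is *prescribed* if it is chosen before $M$. It may depend on the dimension and on the constants defining the problem class. No bound on the matrices and no periodicity is assumed.

**Proposition 3.1** (infinite horizon)**.** *Assume (B), and let $P_1,P_2,\dots$ be prescribed. With probability at least $1-e^{-n/2}-2/(\delta n)>0$, the event $\mathcal E$ occurs and the convergence factor is at least $\rho e^{-3\delta}$.*

*Proof.* Let $D_k\ge0$ be the random variable inside the expectation (2.11) for $P=P_k$, and let $D=\liminf_NN^{-1}\sum_{k\le N}D_k$. Fatou's lemma gives $\mathbb ED\le2$, so $\mathbb P\{D>\delta n\}\le2/(\delta n)$. On $\mathcal E$,

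$$\frac1N\log\|S_{[N]}\|\ge\frac1{nN}\log|\det S_{[N]}|\ge\log\rho-2\delta-\frac1{nN}\sum_{k\le N}D_k.$$

Taking the upper limit proves the claim. □

**Theorem 3.2** (optimality among prescribed matrices)**.** *Let $0<\theta<\bar\theta$. There is an $n_0$ such that, for every even $n\ge n_0$ and every prescribed sequence of real step matrices, some $M\in\mathcal M_n$ has*

$$\limsup_{N\to\infty}\|x_N-\bar x\|^{1/N}\ge\theta$$

*for all $x_0$ outside a proper affine subspace. If $\kappa\ge\mu$ and $\theta=\bar\theta^{1+\epsilon}$ with $0<\epsilon\le1$, then $n_0$ can be taken polynomial in $\kappa/\mu$ and $1/\epsilon$.*

*Proof.* For $0<\gamma<\kappa/6$, take

$$B=\begin{pmatrix}a&-s\\s&a\end{pmatrix},\qquad a=\mu+3\gamma,\quad s=\kappa-6\gamma.\tag{3.1}$$

Then $M-\mu I$ is the sum of an antisymmetric matrix of norm $s$ and the matrix $\gamma(3I+X)$. On $\mathcal E$ the latter is monotone and has norm at most $6\gamma$, so $M\in\mathcal M_n$. Moreover

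$$\rho^2=\min_p\{(1-pa)^2+p^2s^2\}=\frac{s^2}{a^2+s^2},$$

which tends to $\bar\theta^2$ as $\gamma\to0$. Choose $\gamma$ and $\delta$ with $\rho e^{-3\delta}\ge\theta$, and apply Proposition 3.1. The vectors $v$ with $\limsup_N\|S_{[N]}v\|^{1/N}<\theta$ form a subspace. It is proper, since otherwise the convergence factor would be less than $\theta$.

For the last assertion take $\gamma=\epsilon\mu/100$ and $\delta=\epsilon\mu^2/(24\kappa^2)$. Then $(a/s)^2\le(1+\epsilon/2)(\mu/\kappa)^2$, so $\rho\ge\bar\theta^{1+\epsilon/2}$. Also $\log(1/\bar\theta)\ge\mu^2/(4\kappa^2)$, so $e^{-3\delta}\ge\bar\theta^{\epsilon/2}$. Here $b=O(\epsilon^{-2}(\kappa/\mu)^3)$. Thus (2.2) holds beyond a threshold of order $\epsilon^{-9}(\kappa/\mu)^{14}$, up to a logarithmic factor. □

Together with [2, Thm. 2.4], this shows that the best worst-case factor of a prescribed sequence tends to exactly $\bar\theta$ along even dimensions. Random sequences independent of the problem do no better, by Proposition 3.1 and Fubini's theorem. The case $\mu_2=0$ covers projection algorithms, with the whole space as constraint set.

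The construction also applies without strong monotonicity. Taking $a=3\gamma$ and $s=1$ gives monotone matrices with all singular values within $6\gamma$ of $1$, while $\rho\to1$ as $\gamma\to0$. Prescribed matrices thus have no dimension-free linear rate even on nearly orthogonal monotone problems. For well-conditioned bilinear saddle point problems they do have one [12].

The same reduction to scalars holds for other problem classes, including those on which variable step sizes do accelerate convergence.

**Theorem 3.3** (reduction of matrices to step sizes)**.** *Let $\Omega\subset\mathbb C$ be nonempty, bounded, open and symmetric about the real axis, with $0\notin\operatorname{cl}\Omega$. Let $\theta(\Omega)$ be the supremum of $\rho(B)$ over real normal matrices $B$ of all sizes with spectrum in $\Omega\setminus\mathbb R$.*

*(a) For every $\theta<\theta(\Omega)$ there are arbitrarily large dimensions in which every prescribed sequence of real matrices has convergence factor at least $\theta$ on some real $M$ with spectrum in $\Omega$.*

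*(b) There is a sequence of real numbers $p_k$ such that $P_k=p_kI$ gives convergence factor at most $\theta(\Omega)$ on every $M$ with spectrum in $\Omega$, in every dimension.*

*Proof.* Since $QB_nQ^\top$ is normal, on $\mathcal E$ every eigenvalue of (2.3) lies within $3\gamma$ of an eigenvalue of $B$. Part (a) follows from Proposition 3.1 on choosing $\rho(B)>\theta$ and then $\gamma$ and $\delta$ small.

For (b), let $r=\inf_{z\in\Omega}|z|$ and $J=[-2/r,2/r]$. For $p\notin J$ we have $|1-pz|>1$ on $\Omega$, so the minimum in (2.1) is attained in $J$. Given a finite set $Z\subset\Omega\setminus\mathbb R$ and probability weights $w_z$, we have

$$\min_{p\in J}\sum_{z\in Z}w_z\log|1-pz|\le\log\theta(\Omega).$$

Indeed, for rational weights the left side is $\log\rho(B)$, where $B$ consists of normal $2\times2$ blocks with eigenvalues $z,\bar z$ in the proportions $w_z$. The general case follows by continuity. The minimax theorem then supplies a probability measure $\omega$ on $J$ with

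$$\int\log|1-pz|\,d\omega(p)\le\log\theta(\Omega)\tag{3.2}$$

for all $z\in Z$. The integrand is continuous on $J\times(\Omega\setminus\mathbb R)$. By weak compactness, one measure $\omega$ therefore satisfies (3.2) on all of $\Omega\setminus\mathbb R$.

Choose $p_k\in J$ whose empirical distributions converge weakly to $\omega$, and let $f_N(z)=\prod_{k\le N}(1-p_kz)$. Uniform continuity gives

$$\limsup_N\max_{z\in K}|f_N(z)|^{1/N}\le\theta(\Omega)$$

for compact $K\subset\Omega\setminus\mathbb R$. This extends to every compact $K\subset\Omega$. For small $\tau>0$, the map $z\mapsto\operatorname{Re}z+i(|\operatorname{Im}z|+\tau)$ sends $K$ into $\Omega\setminus\mathbb R$ and does not decrease $|f_N|$. Cauchy's integral formula for $f_N(M)$ completes the proof. □

## 4. IMPLEMENTATIONS TUNED TO THE PROBLEM.

In practice $H_k$ is often extracted from $M$, for instance as a block diagonal part or an incomplete factorization. To cover such choices together, we restrict only the work needed to apply the matrix. The work spent in finding it is not counted.

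Say that $U\in\mathbb R^{n\times n}$ has *cost at most $m$* if all its rows occur in a list of $n+m$ linear forms of the following kind. The first $n$ forms are the coordinates, and each later form is a linear combination, with arbitrary real coefficients, of two earlier ones. Define

$$\mathcal P_{n,m}=\{U^{-1}V\mid U,V\text{ have cost at most }m,\ U\text{ is nonsingular}\}.$$

If $H_k$ has cost at most $m-n$, the step matrix in (1.4) belongs to $\mathcal P_{n,m}$. The same is true if $H_k^{-1}$ has cost at most $m-n$, since then $P_k=(I+\lambda_k\mu_2H_k^{-1})^{-1}\lambda_kH_k^{-1}$. This accommodates sparse matrices with any pattern, sparse approximate inverses, products of sparse factors, low-rank corrections and fast transforms.

Because the entries are unbounded, we compare step matrices through the orthogonal projector $\Pi(P)$ onto the row space of $(I,\eta P)$ in $\mathbb R^{2n}$. Put

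$$\Phi(P)=(I+\eta^2PP^\top)^{-1/2}(I-PM).$$

Then

$$\sigma_i(I-PM)\ge\sigma_i(\Phi(P)),\qquad\Phi(P)^\top\Phi(P)=K^\top\Pi(P)K,\qquad K=\begin{pmatrix}I\\-M/\eta\end{pmatrix},\tag{4.1}$$

and $\|K\|\le b$ on $\mathcal E$.

**Proposition 4.1** (counting cheap implementations)**.** *There is an absolute constant $C_0$ with the following property. For $2\le n\le m\le n^2$ and $\eta>0$, there is a set $\mathcal N_m$ of at most $n^{C_0m}$ nonsingular matrices such that every $P\in\mathcal P_{n,m}$ has $\|\Pi(P)-\Pi(P')\|\le n^{-3}$ for some $P'\in\mathcal N_m$.*

*Proof.* We use Warren's theorem [19] in the form given in [25]: $s$ real polynomials of degree at most $D$ in $v\le s$ variables have at most $(8eDs/v)^v$ sign patterns in $\{-,0,+\}^s$.

Apart from its coefficients, a list of forms with $n$ designated rows can be specified in at most $(n+m)^{2m+n}\le(2n^2)^{3m}$ ways. Fix such a specification for each of $U$ and $V$. The entries of $Z=(U,\eta V)$ are then polynomials of degree at most $m$ in $4m$ coefficients. Since $\Pi(U^{-1}V)=Z^\top(ZZ^\top)^{-1}Z$, the entries of this projector have the form $f_{ij}/f$. Here $f=\det(ZZ^\top)>0$, and all degrees are at most $2nm$.

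Consider the polynomials $f_{ij}-tf$, where $t$ runs through the multiples of $n^{-4}/4$ in $[-1,1]$. Their number lies between $4m$ and $36n^6$, so they have at most $(144en^7)^{4m}$ sign patterns. Two projectors with the same pattern differ by at most $n^{-4}/4$ in each entry, hence by at most $n^{-3}/2$ in norm.

Select one $P$ for each specification and each pattern that occurs with $U$ nonsingular. Perturb it to a nonsingular $P'$, moving its projector by at most $n^{-3}/2$. The number of matrices selected is at most $(2n^2)^{6m}(144en^7)^{4m}\le n^{C_0m}$. □

A tuned matrix can make $I-PM$ singular, so the determinant itself is no longer useful. We discard a few singular values instead, and obtain in return a much smaller exceptional probability.

**Proposition 4.2** (truncated determinants)**.** *Assume (B). Let $P$ be nonsingular and let $\nu$ be an integer with $1\le\nu\le n/b^2$. Outside an event of probability at most $4e^{-\nu^2}$, the occurrence of $\mathcal E$ implies that $\sigma_{n-\nu}(\Phi(P))\ge1/(bn)$ and*

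$$\sum_{i=h-\nu+1}^{n-\nu}\log\sigma_i(\Phi(P))\ge n(\log\rho-2\delta)-h\log b\quad\text{for all integers }h\text{ with }\nu\le h<n.\tag{4.2}$$

*Proof.* Let $G=P^{-1}$ and $\Gamma=(GG^\top+\eta^2I)^{-1/2}$, and take $Y$ and $\widetilde Y$ as in Section 2. Because $P^\top(I+\eta^2PP^\top)^{-1}P=\Gamma^2$, the matrices $\Phi(P)$ and $\Gamma Y$ have the same singular values.

On $\mathcal E$ we have $\|G-\widetilde Y\|\le\|B\|+4\gamma$. Since $\|\Gamma G\|\le1$ and $\|\Gamma\|\le1/\eta$, it follows that $\|\Gamma\widetilde Y\|\le b$. Also

$$\|(\Gamma\widetilde Y)^{-1}\|=\|\widetilde Y^{-1}(G,\eta I)\|\le1+(\|B\|+4\gamma+\eta)/t_1\le bn.$$

By Proposition 2.2 and (2.10), except with probability $2e^{-n^2/b^4}\le2e^{-\nu^2}$,

$$\log|\det(\Gamma\widetilde Y)|=\log|\det\widetilde Y|-L(G)\ge n(\log\rho-2\delta).$$

By (2.9), except with probability $\sum_{j\ge\nu}e^{-j^2}\le2e^{-\nu^2}$, the matrix $\widetilde Y-Y$ has rank less than $\nu$. In that case

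$$\sigma_i(\Gamma Y)\ge\sigma_{i+\nu}(\Gamma\widetilde Y)\quad\text{for }i\le n-\nu.$$

Taking $i=n-\nu$ gives the first assertion. Summing logarithms gives (4.2), since each of the $h$ omitted singular values of $\Gamma\widetilde Y$ is at most $b$. □

**Theorem 4.3** (one problem for all cheap implementations)**.** *Let $0<\theta<\bar\theta$. There are $c>0$ and $n_1$, depending only on $\theta$, $\mu$ and $\kappa$, such that for every even $n\ge n_1$ some $M\in\mathcal M_n$ has the following property. Whenever the integers $m\ge n$ and $N\ge1$ satisfy*

$$N^2m\log n\le cn^2,\tag{4.3}$$

*every choice of $P_1,\dots,P_N\in\mathcal P_{n,m}$ gives*

$$\|(I-P_NM)\cdots(I-P_1M)\|\ge\theta^N.$$

*In fact, at least $cn$ singular values of this product are at least $\theta^N$.*

*Proof.* Take $B$ from (3.1), with $\gamma$ and $\delta$ so small that $\rho e^{-3\delta}>\theta$, and let $n$ satisfy (2.2). Choose $\tau\in(0,b^{-2})$ with

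$$\frac{\log\rho-3\delta-2\tau\log b}{1-2\tau}\ge\log\theta.\tag{4.4}$$

Put $c=\tau^2/(4C_0+4)$ and $\nu_m=\lceil\sqrt{(C_0+1)m\log n}\,\rceil$. Then (4.3) implies $N\nu_m\le\tau n$ and $m\le n^2$.

Apply Proposition 4.2 with $\nu=\nu_m$ to every member of $\mathcal N_m$, for every $m$ with $n\le m\le cn^2/\log n$. The exceptional probabilities total at most $\sum_{m\ge n}4n^{-m}\le8n^{-n}$. By (F1) we can fix an outcome in $\mathcal E$ that avoids all these events. Its matrix $M$ belongs to $\mathcal M_n$.

Let $m$ and $N$ satisfy (4.3). Write $\nu=\nu_m$ and $h=N\nu+\lfloor\tau n\rfloor\le2\tau n$. Given $P\in\mathcal P_{n,m}$, take $P'$ from Proposition 4.1. For $i\le n-\nu$, (4.1) and Weyl's inequality give

$$\sigma_i(I-PM)^2\ge\sigma_i(\Phi(P'))^2-b^2n^{-3}\ge(1-b^4/n)\,\sigma_i(\Phi(P'))^2\ge e^{-2\delta}\sigma_i(\Phi(P'))^2.$$

It follows from (4.2) and (4.4) that

$$\prod_{i=h-\nu+1}^{n-\nu}\sigma_i(I-PM)\ge\theta^{(1-2\tau)n}\ge\theta^{n-h}\quad\text{for every }P\in\mathcal P_{n,m}.\tag{4.5}$$

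Now consider $P_1,\dots,P_N$. Let $\mathcal V_k$ be the span of the leading $n-\nu$ right singular vectors of $I-P_kM$. By (4.5), this matrix multiplies $(n-h)$-dimensional volumes within $\mathcal V_k$ by at least $\theta^{n-h}$.

Let $\mathcal V_0$ be any subspace of codimension $\lfloor\tau n\rfloor$, and put $S_{[0]}=I$. The conditions

$$v\in\mathcal V_0,\qquad S_{[k-1]}v\in\mathcal V_k\quad(k=1,\dots,N)$$

define a subspace of codimension at most $h$. Choose within it a subspace of dimension $n-h$. On that subspace $S_{[N]}$ multiplies volume by at least $\theta^{N(n-h)}$. Hence some unit vector $v\in\mathcal V_0$ has $\|S_{[N]}v\|\ge\theta^N$. Since $\mathcal V_0$ was arbitrary, the Courant–Fischer theorem gives $\sigma_{\lfloor\tau n\rfloor+1}(S_{[N]})\ge\theta^N$. As $c\le\tau$, the theorem follows. □

For fixed $N$, the theorem covers every cost $m=o(n^2/\log n)$. For implementations of linear cost, such as block diagonal matrices with bounded blocks, it covers on the order of $\sqrt{n/\log n}$ iterations. The statement about singular values shows that the slowness is not confined to a few starting points. If $x_0-\bar x$ is uniform on the unit sphere and independent of the matrices, then $\mathbb E\|x_N-\bar x\|^2\ge c\,\theta^{2N}$.

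This also delimits [2, Thm. 6.1], where the rate is improved by transferring an antisymmetric term from $T_1$ to $T_2$. On the problems just constructed, no transfer of cost $o(n^2/\log n)$ improves the contraction rate (1.2) by a fixed amount.

## 5. NECESSITY OF THE RESTRICTIONS.

We show first that the cost threshold in Theorem 4.3 has the right order. Put $\Lambda=\mu+\kappa$, so that $\|M\|\le\Lambda$ on $\mathcal M_n$.

**Proposition 5.1** (sharpness of the cost threshold)**.** *For every $\theta>0$ there is a constant $C=C(\theta,\mu,\kappa)$ with the following property. For all $n\ge8$ and $M\in\mathcal M_n$, some positive definite, possibly asymmetric matrix $P$ of cost at most $Cn^2/\log n$ has $\|I-PM\|\le\theta$.*

*Proof.* Let $\epsilon=\min\{\theta/\Lambda,\mu/(2\Lambda^2)\}$. A matrix with independent, centered entries in $[-1,1]$ has expected norm at most $C_1\sqrt n$, where $C_1$ is absolute [26, §4.4]. Round the entries of $M^{-1}$ independently and without bias to adjacent multiples of $t=\epsilon/(C_1\sqrt n)$. Some outcome $P=tZ$, with $Z$ an integer matrix, satisfies $\|P-M^{-1}\|\le\epsilon$.

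Then $\|I-PM\|\le\theta$. The matrix $P$ is positive definite because $\langle x,M^{-1}x\rangle\ge\mu\|x\|^2/\Lambda^2$. Furthermore

$$\sum_{i,j}|Z_{ij}|\le n^{3/2}\|P\|/t\le C_2n^2,\qquad C_2=C_1(\mu^{-1}+\epsilon)/\epsilon.$$

Divide the coordinates into $\lceil n/g\rceil$ groups of size at most $g=\lfloor\log_8n\rfloor$. For each group, tabulate all integer linear forms whose coefficients have $\ell_1$ norm at most $g$. There are at most $2^g\binom{2g}g\le n$ of them, and in order of increasing norm each takes one operation. The part $z$ of a row of $Z$ belonging to one group is a sum of at most $1+\|z\|_1/g$ tabulated forms. Including the final multiplication by $t$, the cost of $P$ is at most $2n\lceil n/g\rceil+C_2n^2/g+n$. □

Thus, in the worst case, a small multiple of $n^2/\log n$ operations leaves the one-step rate near $\bar\theta$, whereas a large multiple brings it as near to zero as desired.

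Next we show that the dimension in Theorem 3.2 must grow with $\kappa/\mu$. The construction is a symmetric coordinate sweep in the manner of Strang [27].

**Proposition 5.2** (acceleration in small dimension)**.** *There is an absolute constant $c_1>0$ such that, for every $n$, a prescribed periodic sequence of diagonal step matrices has convergence factor at most*

$$\exp\big(-c_1n^{-5/2}(\mu/\Lambda)^{3/2}\big)$$

*on every $M\in\mathcal M_n$.*

*Proof.* Scale so that $\Lambda=1$. Use the step matrices $te_ie_i^\top$ in the order $i=1,\dots,n,n,\dots,1$, where $0<t\le1/(2n)$. Let $D$ be the diagonal part of $M$, and put $W=I+tD/2$. We have $\sum_i(e_ie_i^\top M)^2=DM$. Because the order is palindromic, the product over one period is

$$I-2tM+t^2(2M^2-DM)+O(n^3t^3)=e^{-2tWM}+O(n^3t^3),$$

with absolute constants in the error terms.

The eigenvalues of $W$ lie in $[1,2]$. Along solutions of $\dot x=-WMx$,

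$$\frac d{ds}\langle x,W^{-1}x\rangle=-2\langle x,Mx\rangle\le-2\mu\langle x,W^{-1}x\rangle.$$

In the norm induced by $W^{-1}$, one period therefore has Lipschitz constant at most $e^{-2t\mu}+C_3n^3t^3$, where $C_3\ge2$ is absolute. For $t=\sqrt{\mu/(2C_3n^3)}$ this is at most $1-t\mu/2$. A period has $2n$ steps, which gives the claim. □

Since $\bar\theta^2\ge\exp(-\mu^2/\kappa^2)$, this factor is below $\bar\theta^2$ when $n$ is less than a small multiple of $(\kappa/\mu)^{1/5}$. A dimension growing as a power of $\kappa/\mu$ is thus both necessary and sufficient in the last assertion of Theorem 3.2. We have not determined the correct power.

Finally, Theorem 4.3 needs some bound on the horizon. Write $M=URU^\top$ in real Schur form, with diagonal blocks $R_j$ of order one or two and corresponding column blocks $U_j$. The step matrices $U_jR_j^{-1}U_j^\top$ have cost $O(n)$. Applied from the last block to the first, they perform back substitution and give $S_{[N]}=0$ with $N\le n$. For tuned implementations of linear cost, the horizon over which (1.2) remains optimal therefore has order between $\sqrt{n/\log n}$ and $n$. Its exact order is left open.

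## REFERENCES

[1] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," SIAM J. Numer. Anal. 16 (1979), 964–979.

[2] G. H-G. Chen and R. T. Rockafellar, "Convergence rates in forward-backward splitting," SIAM J. Optim. 7 (1997), 421–444.

[3] J. S. Pang and D. Chan, "Iterative methods for variational and complementarity problems," Math. Programming 24 (1982), 284–313.

[4] P. Tseng, "Further applications of a splitting algorithm to decomposition in variational inequalities and convex programming," Math. Programming 48 (1990), 249–263.

[5] P. L. Combettes and B. C. Vũ, "Variable metric forward-backward splitting with applications to monotone inclusions in duality," Optimization 63 (2014), 1289–1318.

[6] P. Latafat and P. Patrinos, "Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators," Comput. Optim. Appl. 68 (2017), 57–93.

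[7] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," J. Comput. Appl. Math. 60 (1995), 237–252.

[8] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," J. Math. and Physics 32 (1953), 243–255.

[9] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule," J. ACM 72 (2025).

[10] G. Zhang, Y. Wang, L. Lessard and R. Grosse, "Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization," Proc. AISTATS, 2022.

[11] J. Lee, H. Cho and C. Yun, "Fundamental benefit of alternating updates in minimax optimization," Proc. ICML, 2024.

[12] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[13] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," J. Mach. Learn. Res. 17 (2016).

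[14] H. Shugart and J. M. Altschuler, "Min-max optimization is strictly easier than variational inequalities," arXiv:2511.03052, 2025.

[15] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[16] V. L. Girko, "Circular law," Theory Probab. Appl. 29 (1985), 694–706.

[17] A. Guionnet, M. Krishnapur and O. Zeitouni, "The single ring theorem," Ann. of Math. 174 (2011), 1189–1217.

[18] P. Śniady, "Random regularization of Brown spectral measure," J. Funct. Anal. 193 (2002), 291–313.

[19] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," Trans. Amer. Math. Soc. 133 (1968), 167–178.

[20] O. B. Lupanov, "On rectifier and switching-and-rectifier schemes," Dokl. Akad. Nauk SSSR 111 (1956), 1171–1174.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in: *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001.

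[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[23] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, "Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations," Ann. Inst. H. Poincaré Probab. Statist. 60 (2024). Theorem numbering follows arXiv:2005.08930.

[24] S. J. Szarek, "Condition numbers of random matrices," J. Complexity 7 (1991), 131–149.

[25] N. Alon, "Tools from higher algebra," in: *Handbook of Combinatorics*, Elsevier, 1995.

[26] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[27] G. Strang, "On the construction and comparison of difference schemes," SIAM J. Numer. Anal. 5 (1968), 506–517.
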